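# Active Moment Constraints of the Gaussian Optical Intensity Channel at Every SNR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the scalar Gaussian channel with a nonnegative input under peak, first-moment and second-moment constraints. Ma and Wigger determined which moment constraints limit its capacity in the limits of low and high signal-to-noise ratio (SNR). We characterize exactly the constraint parameters for which each moment constraint is active at every SNR, those for which it is active at no SNR, and those for which both are active together at some SNR. The last set is much larger than the two limits suggest. The main step is a non-asymptotic comparison: under the peak constraint and one moment constraint, the optimal input always has strictly larger variance than the member of the corresponding maximum-entropy family with the same mean. We also find the exact capacity, for all constraint parameters, when the peak is at most $A_0\approx1.2624$ noise standard deviations. The two moment constraints can be simultaneously active if and only if the peak exceeds this threshold.

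## I. Introduction

In visible light communication with intensity modulation and direct detection, the channel input is an optical intensity and is therefore nonnegative. Safety rules and the light source restrict its peak and its mean. The driving electronics restrict its second moment. A designer needs to know which of these restrictions actually cost capacity.

Without the second-moment constraint, capacity bounds and exact asymptotics were given by Lapidoth, Moser and Wigger [2]. Ma and Wigger [1] added the second-moment constraint and found the low- and high-SNR asymptotics; see [3] for several transmit antennas. They observed that the second-moment constraint is active for more parameters in the low-SNR limit than in the high-SNR limit. They also observed that in both limits the two moment constraints are rarely active together. At finite SNR, their conditions for inactivity are those that follow from symmetry and from $(\mathbb E X)^2\le\mathbb E X^2\le A\,\mathbb E X$, where $A$ is the peak.

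The difficulty at finite SNR is that the optimal input is discrete [4], [5], with mass points that are not known explicitly. Under a peak constraint alone, the transitions of its support are now well understood [6]–[8]. The asymptotic support size is also known for the bipolar channel with a power constraint [9]. In such problems the rescaled optimal input converges to a maximum-entropy law as the SNR grows [9], [10]. To our knowledge, these works do not compare the moments of the optimal input with those of its limit at all SNRs. Such a comparison is what decides whether a further constraint is active.

In this work we prove the comparison at every SNR, and we use it to classify the constraint parameters. If the second-moment constraint is active in the high-SNR limit, it is active at every SNR. If the first-moment constraint is inactive in that limit, it is inactive at every SNR. In contrast, the rarity of simultaneous activity is a feature of the two limits. More than $70\%$ of the parameter pairs not excluded by the elementary conditions above have both constraints active on some interval of SNRs. We also obtain the exact capacity below a sharp peak threshold.

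The proof draws a second copy of the input from its posterior given the output. The first- and second-order optimality conditions then control the drift and the mean-square jump of the resulting exchangeable pair. The way we use the pair is taken from Stein's method [11], [12].

## II. Channel Model

The channel output is
$$Y=X+Z,$$
where $Z$ is standard Gaussian, has density $\varphi$, and is independent of $X$. Given $A,\alpha_1,\alpha_2>0$, the input must satisfy
$$X\in[0,A],\qquad \mathbb E X\le\alpha_1A,\qquad \mathbb E X^2\le\alpha_2A^2. \tag{1}$$
The capacity $C(\alpha_1,\alpha_2,A)$, in nats, is the maximum of $I(X;Y)$ under (1). As in [1], the SNR is varied by changing $A$ with $\alpha_1,\alpha_2$ fixed.

We call the first-moment constraint *active* if $C(\alpha_1,\alpha_2,A)<C(1,\alpha_2,A)$. We call the second-moment constraint *active* if $C(\alpha_1,\alpha_2,A)<C(\alpha_1,1,A)$.

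We use the following standard facts [4], [5]. The optimal input is unique and has finite support. Capacity is concave, hence continuous, in $(\alpha_1,\alpha_2)$. The optimal law of $X/A$ is weakly continuous in $A$, because it is the unique maximizer of a jointly continuous function on a fixed compact set.

For $k\in\{1,2\}$, let $AT_k$ be the optimal input under the peak constraint and the $k$-th moment constraint only. For an input with output density $f_Y$, put
$$i(x):=\mathbb E\log\frac{\varphi(Z)}{f_Y(x+Z)}.$$
The Karush–Kuhn–Tucker conditions for $AT_k$ provide a multiplier $\ell\ge0$ such that
$$\text{every mass point maximizes }\ i(x)-\ell x^k/k\ \text{ over }[0,A]. \tag{2}$$
If the moment constraint is not met with equality, then $\ell=0$. If $\ell=0$, then the input is optimal under the peak constraint alone, and symmetry gives $\mathbb E T_k=1/2$. In all cases $0<\mathbb E T_k\le1/2$: if the mean exceeded $1/2$, then $1-T_k$ would be a second optimizer.

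By uniqueness,
$$\begin{aligned}&\text{the second-moment constraint is active}\iff\alpha_2<\mathbb E T_1^2,\\&\text{the first-moment constraint is active}\iff\alpha_1<\mathbb E T_2.\end{aligned} \tag{3}$$

**Lemma 1.** *If $T_2$ has a mass point in $(0,1)$ and $\mathbb E T_2=\alpha_1<1/2$, then the second-moment constraint is active.*

*Proof.* Otherwise $T_1$ and $T_2$ have the same law, which then satisfies (2) for $k=1$ and $k=2$, with multipliers $\ell_1$ and $\ell_2$. The polynomial $\ell_2x^2/2-\ell_1x$ is stationary at the interior mass point and takes the same value at another mass point. Hence $\ell_1=\ell_2=0$ and $\mathbb E T_2=1/2$, a contradiction. ∎

The following laws appear throughout. For $\theta\ge0$, let $W_{k,\theta}$ have density proportional to $e^{-\theta x^k/k}$ on $[0,1]$. These truncated exponential ($k=1$) and truncated Gaussian ($k=2$) laws maximize entropy under a $k$-th moment constraint. Their moments decrease strictly in $\theta$. Therefore
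$$\beta_k(\mathbb E W_{k,\theta}):=\mathbb E W_{k,\theta}^2$$
defines a continuous increasing bijection $\beta_k:(0,1/2]\to(0,1/3]$. The graphs of $\beta_1$ and $\beta_2$ are the high-SNR boundaries found in [1].

## III. The Active Constraints at Finite SNR

Let $\bar\alpha_1:=\min\{\alpha_1,1/2\}$. Let $A_0\approx1.2624$ be the positive solution of
$$A^2=2\big(1-e^{-A^2}\big).$$

**Theorem 1.** *Fix $\alpha_1,\alpha_2>0$.*

1. *The second-moment constraint is active for every $A>0$ if and only if $\alpha_2\le\beta_1(\bar\alpha_1)$. It is inactive for every $A>0$ if and only if $\alpha_2\ge\bar\alpha_1$. In the remaining case it is active for $A\le A_0$ and inactive for all large $A$.*
2. *The first-moment constraint is active for every $A>0$ if and only if $\alpha_1<\min\{\alpha_2,1/2\}$. It is inactive for every $A>0$ if and only if $\alpha_1\ge1/2$ or $\alpha_2\le\beta_2(\bar\alpha_1)$. In the remaining case it is inactive for $A\le A_0$ and active for all large $A$.*
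3. *Both constraints are simultaneously active for some $A$ if and only if*
$$\alpha_1<1/2\quad\text{and}\quad\beta_2(\alpha_1)<\alpha_2<\alpha_1. \tag{4}$$
*They are then simultaneously active on a nonempty open interval of values of $A$.*

Theorem 1 rests on the following comparison, which is proved in Section VI.

**Theorem 2.** *For $k\in\{1,2\}$, every $\alpha_k>0$ and every $A>0$,*
$$\mathbb E T_k^2>\beta_k(\mathbb E T_k).$$

*Proof of Theorem 1.* Put $S(A):=\mathbb E T_1^2$ and $M(A):=\mathbb E T_2$. Both functions are continuous. We have $\mathbb E T_1=\bar\alpha_1$, and either $\mathbb E T_2^2=\alpha_2$ or $M(A)=1/2$. Theorem 2 and the inequality $T_k^2\le T_k$ therefore give
$$\beta_1(\bar\alpha_1)<S(A)\le\bar\alpha_1, \tag{5}$$
$$\min\{\alpha_2,1/2\}\le M(A)\le\beta_2^{-1}(\min\{\alpha_2,1/3\}). \tag{6}$$
By Theorem 3 below, the upper bound in (5) and the lower bound in (6) are attained for $A\le A_0$.

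The other two bounds are the limits as $A\to\infty$. To see this, let $W$ be the maximum-entropy variable on $[0,1]$ under the $k$-th moment constraint. Optimality gives
$$h(T_k+Z/A)\ge h(W+Z/A)\ge h(W).$$
Differential entropy is upper semicontinuous under weak convergence with convergent second moments. Every weak limit point of $T_k$ is thus feasible and has entropy at least $h(W)$, so it has the law of $W$. Parts 1 and 2 now follow from (3).

These two parts show that (4) is necessary in Part 3. Conversely, under (4) we have $M(A)<\alpha_1$ for small $A$ and $M(A)>\alpha_1$ for large $A$. Let $A_1$ be the largest solution of $M(A)=\alpha_1$. At $A_1$ we have $\mathbb E T_2^2\le\alpha_2<\mathbb E T_2$, so $T_2$ has a mass point in $(0,1)$. Lemma 1 gives $S(A_1)>\alpha_2$. Both constraints are thus active for all $A$ slightly larger than $A_1$. ∎

## IV. The Exact Low-SNR Capacity

For $p\in(0,1)$, define
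$$K(x):=\mathbb E\log\big(1-p+p\,e^{A(x+Z)-A^2/2}\big).$$

**Theorem 3.** *Let $A\le A_0$, let $\alpha_1,\alpha_2>0$, and put $p=\min\{\alpha_1,\alpha_2,1/2\}$. Then on-off keying on $\{0,A\}$ with $\Pr[X=A]=p$ is optimal,*
$$C(\alpha_1,\alpha_2,A)=\frac{pA^2}{2}-pK(A)-(1-p)K(0), \tag{7}$$
*and at most one moment constraint is active. For every $A>A_0$, both constraints are active on a nonempty open set of pairs $(\alpha_1,\alpha_2)$.*

*Proof.* For on-off keying, $i(x)=x^2/2-K(x)$, and the mutual information is the right-hand side of (7). As a function of $p$, this is concave and symmetric about $1/2$, with derivative $\Delta:=i(A)-i(0)$. So $\Delta\ge0$, and $\Delta=0$ if $p=1/2$.

Let $\pi(y)=\Pr[X=A\mid Y=y]$. Then $K'(x)=A\,\mathbb E\pi(x+Z)$, and $\pi'=A\pi(1-\pi)$ gives $K''\le AK'$. Hence $K'(t)\ge K'(x)e^{-A(x-t)}$ for $t\le x$. If $Ax\le A_0^2$, it follows that
$$K(x)-K(0)\ge K'(x)\,\frac{1-e^{-Ax}}{A}\ge\frac{xK'(x)}2.$$
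Thus $(K(x)-K(0))/x^2$ is nonincreasing on $(0,A]$, which gives
$$i(x)\le i(0)+\Delta\,x^2/A^2,\qquad 0\le x\le A. \tag{8}$$
Every feasible input satisfies $\mathbb E X^2/A^2\le\min\{\alpha_1,\alpha_2\}$. The duality bound $I(X;Y)\le\mathbb E\,i(X)$ now gives $C\le i(0)+\Delta p$, which proves (7). Removing the constraint with the larger parameter leaves $p$ unchanged, so that constraint is inactive.

Now let $A>A_0$. As $p\downarrow0$, we have $K(x)/p\to e^{Ax}-1$. The function $(e^{Ax}-1)/x^2$ is strictly increasing near $x=A$. Hence (8) fails for some $p<1/4$.

Take $\alpha_2=p$. Then $\mathbb E T_2\le\sqrt p<1/2$, so $\mathbb E T_2^2=p$. If $T_2$ were supported on $\{0,1\}$, then (2) would imply (8). Therefore $T_2$ has an interior mass point. By Lemma 1, the second-moment constraint is active at $\alpha_1=\mathbb E T_2$. After a small decrease of $\alpha_1$, both constraints are active. This is an open condition because $C$ is continuous. ∎

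## V. Discussion of the Results

Table I shows the boundaries in Theorem 1. The elementary condition $\alpha_2\ge\bar\alpha_1$ of [1] for dropping the second-moment constraint at all SNRs is exact. The elementary condition $\alpha_2\le\alpha_1^2$ for dropping the first-moment constraint is not. Its exact replacement is $\alpha_2\le\beta_2(\alpha_1)$, and the ratio $\beta_2(\alpha_1)/\alpha_1^2$ lies between $4/3$ and $\pi/2$ by Lemma 4.

**Table I.** The boundaries in Theorem 1, rounded to three decimals.

| $\alpha_1$ | 0.1 | 0.2 | 0.3 | 0.4 | 0.5 |
|---|---|---|---|---|---|
| $\alpha_1^2$ | 0.010 | 0.040 | 0.090 | 0.160 | 0.250 |
| $\beta_2(\alpha_1)$ | 0.016 | 0.063 | 0.138 | 0.231 | 0.333 |
| $\beta_1(\alpha_1)$ | 0.020 | 0.075 | 0.150 | 0.237 | 0.333 |

In the high-SNR limit, both constraints are active only in the thin region between $\beta_2$ and $\beta_1$. At finite SNR, simultaneous activity sweeps through the whole region (4). Its area is at least $1/8-\pi/48$. This exceeds $71\%$ of the area $1/12$ of the region $\{\alpha_1<1/2,\ \alpha_1^2<\alpha_2<\alpha_1\}$ left open by the elementary conditions.

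Under the peak constraint alone, our method compares all convex moments.

**Proposition 1.** *Let $X$ be optimal under the peak constraint alone, and let $\mu:=\mathbb E\operatorname{Var}(X\mid Y)<1$. For every $A>0$ and every continuous convex $\phi$ on $[0,1]$,*
$$\mathbb E\,\phi(X/A)\ge\mu\int_0^1\phi(t)\,dt+(1-\mu)\frac{\phi(0)+\phi(1)}2.$$

The proof follows Lemma 3. In particular, the optimal input dominates the uniform law in convex order. For Smith's bipolar channel with $|X|\le a$, the optimal input has power at least $a^2(1-2\mu/3)$. A power limit of at most $a^2/3$ is therefore active at every SNR.

We do not prove that $S(A)$ and $M(A)$ are monotone. So whether a constraint can switch more than once as $A$ grows remains open, as does a general capacity formula for $A>A_0$.

## VI. Proof of Theorem 2

### A. An Inequality for Nonnegative Inputs

In this subsection, $X\in[0,A]$ is any nonconstant input with finite support. Define
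$$\hat x(y):=\mathbb E[X\mid Y=y],\qquad s:=(\log f_Y)',\qquad\mu:=\mathbb E\operatorname{Var}(X\mid Y).$$
We use the classical identities (see, e.g., [13])
$$s(y)=\hat x(y)-y,\qquad \hat x'(y)=\operatorname{Var}(X\mid Y=y),\qquad\mathbb E\,s(Y)^2=1-\mu.$$
Comparison with the best linear estimator gives $0<\mu<1$ and
$$\operatorname{Var}X\ge\frac{\mu}{1-\mu}. \tag{9}$$

Let $X'$ be a conditionally independent copy of $X$ given $Y$. The pair $(X,X')$ is exchangeable. At each mass point $x$, define
$$d(x):=\mathbb E[X-X'\mid X=x],\qquad\tau(x):=\tfrac12\mathbb E[(X-X')^2\mid X=x].$$
Note that $d(x)=-\mathbb E\,s(x+Z)=i'(x)$. Inside expectations we write $d,\tau,s$ for $d(X),\tau(X),s(Y)$. For every function $G$, exchangeability gives
$$\mathbb E[G(X)d]=\tfrac12\mathbb E[(G(X)-G(X'))(X-X')]. \tag{10}$$
In particular,
$$\mathbb E[Xd]=\mathbb E\tau=\mu,\qquad\mathbb E[X^2d]=2\,\mathbb E[X\tau]. \tag{11}$$

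**Lemma 2.** *With $s_-:=\max\{-s,0\}$,*
$$\mathbb E[X\tau]-\mathbb E X\le1.2\Big(1-\mu-\frac{\mu^2}{\mathbb E X^2}\Big)-\mathbb E[Xs_-^2], \tag{12}$$
$$\mathbb E[X\tau]-\mathbb E X\le0.36\Big(\frac{1-\mu}{\mu}\Big)^2\mathbb E X. \tag{13}$$

*Proof.* By (11), $2\mathbb E[X\tau]=-\mathbb E[X^2s]$. Also $\mathbb E[X^2\mid Y]=(Y+s)^2+1+s'$. The function $s$ grows at most linearly, $s'$ is bounded, and $f_Y$ has Gaussian tails. Integration by parts therefore gives
$$\mathbb E s=0,\qquad\mathbb E[Y^2s]=-2\mathbb E X,\qquad\mathbb E[ss']=-\tfrac12\mathbb E s^3.$$
Consequently,
$$\mathbb E[X\tau]-\mathbb E X=-\mathbb E\big[s^2(Y+s/4)\big].$$
Where $s<0$, we use $y+s/4=\hat x-3s/4\ge\hat x$. Where $s\ge0$, we use $y+s/4=3y/4+\hat x/4\ge3y/4$. Since $s(y)>0$ for $y<0$, we obtain
$$\mathbb E[X\tau]-\mathbb E X\le\tfrac34\mathbb E\big[|Y|s^2;\,Y<0\big]-\mathbb E[Xs_-^2].$$

For $u>0$, we have $s(-u)^2f_Y(-u)=u^2\varphi(u)H(u)$, where
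$$H(u)=\Big(1+\frac{\hat x(-u)}u\Big)^2\,\mathbb E\,e^{-uX-X^2/2}$$
is nonincreasing. Apply Chebyshev's association inequality under the weight $u^2\varphi(u)$ on $(0,\infty)$, whose mean is $4/\sqrt{2\pi}<1.6$. This yields
$$\mathbb E\big[|Y|s^2;\,Y<0\big]\le1.6\,\mathbb E[s^2;\,Y<0]\le1.6\,\big(1-\mu-\mathbb E s_-^2\big).$$

Finally, $\mathbb E[Xs_-]\ge\mathbb E[Xd]=\mu$. By Cauchy–Schwarz, $\mathbb E s_-^2\ge\mu^2/\mathbb E X^2$, which proves (12). Cauchy–Schwarz also gives $\mathbb E[Xs_-^2]\ge\mu^2/\mathbb E X$. So the right-hand side of (12) is at most $1.2(1-\mu)-\mu^2/\mathbb E X$, and the arithmetic–geometric mean inequality gives (13). ∎

### B. Consequences of Optimality

From now on, $T=T_k$ and $X=AT$. Write $m_j:=\mathbb E T^j$ and $w:=\Pr[T=1]$.

By (2), $d(x)=\ell x^{k-1}$ at every mass point in $(0,A)$. If $w>0$, then $d(A)\ge\ell A^{k-1}$. With (11), this gives $\ell\,\mathbb E X^k\le\mu$. For $k=2$ we get $\ell<1$, since $\mu\le\operatorname{Var}X<\mathbb E X^2$.

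At a mass point $x$, let
$$\nu:=\mathbb E\hat x'(x+Z)=\mathbb E[Z(\hat x(x+Z)-x)]=1-i''(x).$$
By Cauchy–Schwarz,
$$2\tau(x)=\nu+\mathbb E(\hat x(x+Z)-x)^2\ge\nu+\nu^2.$$
If $x\in(0,A)$, the second-order condition in (2) gives $\nu\ge1$ for $k=1$ and $\nu\ge1-\ell$ for $k=2$. Hence, at every interior mass point,
$$\tau(x)\ge\rho:=\begin{cases}1,&k=1,\\(1-\ell)(1-\ell/2),&k=2.\end{cases} \tag{14}$$

We normalize by $\rho$ and define
$$\lambda:=\frac{\ell A^k}\rho,\qquad\epsilon:=\frac\mu\rho,\qquad\delta:=1-\epsilon,$$
$$\eta:=\frac{Aw\,(d(A)-\ell A^{k-1})}\rho\ge0,\qquad D:=\frac{\mathbb E[T\tau]}\rho-m_1,$$
with $\eta=0$ if $w=0$.

**Lemma 3.** *We have $\Pr[0<T<1]\le\epsilon$. If $g$ is continuous and concave on $[0,1]$ and $G(t)=\int_0^tg$, then*
$$\mathbb E\big[g(T)-\lambda T^{k-1}G(T)\big]\le\eta\,G(1)+g(0)\,\delta-(g(1)-g(0))D. \tag{15}$$
*Equality holds for affine $g$. In particular,*
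$$\epsilon=\lambda m_k+\eta,\qquad2(m_1+D)=\lambda m_{k+1}+\eta. \tag{16}$$

*Proof.* The first claim follows from (14) and $\mathbb E\tau=\mu$.

Apply (10) to the function $x\mapsto AG(x/A)$, which vanishes at $0$. The average of a concave function over an interval is at least the average of its endpoint values. Hence
$$\lambda\,\mathbb E[T^{k-1}G(T)]+\eta\,G(1)\ge\mathbb E[g(T)\tau/\rho].$$
Let $L$ be the affine function that agrees with $g$ at $0$ and $1$. Then $g-L$ is nonnegative and vanishes at both endpoints. By (14),
$$\mathbb E[g(T)(\tau/\rho-1)]\ge\mathbb E[L(T)(\tau/\rho-1)]=-g(0)\delta+(g(1)-g(0))D.$$
This proves (15). Both steps are equalities for affine $g$. The choices $g=1$ and $g(t)=t$ give (16). ∎

For $\ell=0$, the first identity in (16) is the relation between endpoint mass and mean-square error found in [8, Theorem 4].

*Proof of Proposition 1.* Here $\ell=0$, $\rho=1$ and $m_1=1/2$. By (16), $\eta=\mu$ and $D=-(1-\mu)/2$. Apply (15) to $g=-\phi$. ∎

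### C. The Maximum-Entropy Laws

Write $W_\theta:=W_{k,\theta}$ and $\Gamma(\theta):=\mathbb E[W_\theta(1-W_\theta)]$. Fix $\theta\ge0$, let $f$ be the density of $W_\theta$, and put $n_j:=\mathbb E W_\theta^j$. Integration by parts gives
$$\theta\,n_{j+k}=(j+1)n_j-f(1). \tag{17}$$
Define
$$r:=\frac{n_2}{n_1},\qquad\chi:=\frac{n_2}{n_1^2},\qquad\sigma:=\frac{n_{k+2}-n_2n_k}{n_{k+1}-n_1n_k},\qquad b:=\sigma n_1-n_2.$$
The line $m\mapsto\sigma m-b$ is the tangent to $\beta_k$ at $n_1$. We also need
$$\gamma:=\frac b{n_2}=\frac\sigma r-1=\frac{n_{k+2}/n_2-n_{k+1}/n_1}{n_{k+1}/n_1-n_k}. \tag{18}$$

**Lemma 4.**

*(a) For every $\theta'\ge0$, $\ \sigma\,\mathbb E W_{\theta'}-\mathbb E W_{\theta'}^2\le b$.*

*(b) We have $r\le2/3$, $\chi\ge4/3$ and $\Gamma(\theta)\le3/16$. Moreover, $\chi\le2$ for $k=1$, and $\chi\le\pi/2$ for $k=2$.*

*(c) For $k=1$: $\ \sigma\le1$ and $\gamma\ge1/4$.*

*(d) For $k=2$: $\ \sigma\le16/15$ and $\gamma\ge\max\{2/5,\,1-\sigma\}$. Also, $\theta n_1^2$ is nondecreasing in $\theta$.*

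*Proof.* (a) The polynomial $q(x)=x^2-\sigma x+b$ is orthogonal to $1$ and $x^k$ under $f$. It therefore has two roots in $(0,1)$. The function $e^{(\theta-\theta')x^k/k}$ is convex in $x^k$. Subtract from it the affine function of $x^k$ that interpolates it at the two roots. The product of this difference with $q$ is nonnegative. Hence $\mathbb E\,q(W_{\theta'})\ge0$.

It follows that $\beta_k$ is convex, so $\sigma$ is at most its value at $\theta=0$. That value is $1$ for $k=1$ and $16/15$ for $k=2$.

(b) Since $f$ is nonincreasing, it is a mixture of uniform densities on intervals $[0,V]$ with $V\le1$ (Khintchine's representation). So the sequence $(j+1)n_j=\mathbb E V^j$ is nonincreasing and log-convex. This gives $r\le2/3$ and $\chi\ge4/3$, and then $\Gamma(\theta)\le n_1-\frac43n_1^2\le3/16$.

Let $\widetilde W$ be exponential ($k=1$) or half-normal ($k=2$), with $\mathbb E\widetilde W^k=n_k$ and density $\tilde f$. The difference $f-\tilde f$ changes sign at least twice, and it is negative on $(1,\infty)$. The ratio $f/\tilde f$ is monotone on $(0,1)$. So the sign pattern is $-,+,-$. Hence $\mathbb E\phi(W_\theta^k)\le\mathbb E\phi(\widetilde W^k)$ for convex $\phi$. The upper bounds on $\chi$ follow by taking $\phi(u)=u^2$ for $k=1$ and $\phi(u)=-\sqrt u$ for $k=2$.

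(c) Log-convexity gives $n_3/n_2\ge9r/8$, and $\chi\le2$ gives $r-n_1\le r/2$. Now use (18).

(d) Log-convexity gives $n_4/n_2\ge\frac65\,n_3/n_1$. By (17) and $n_1\le1/2$,
$$\theta n_3=2n_1-f(1)\le2n_1(1-f(1))=2\theta n_1n_2.$$
Thus $n_3\le2n_1n_2$, which also holds at $\theta=0$ by continuity. Then (18) yields $\gamma\ge2/5$.

The claim $\gamma\ge1-\sigma$ is equivalent to $\gamma\ge(1-r)/(1+r)$. It therefore holds if $r\ge3/7$. Suppose that $r<3/7$, so that $n_2\le3r^2/4<1/7$. Put $t:=f(1)/n_2$. Then $1/n_2=\theta+t$ by (17), and
$$\frac1t=\int_0^1x^2e^{\theta(1-x^2)/2}\,dx\ge\frac13+\frac\theta{15}+\frac{\theta^2}{105}+\frac{\theta^3}{945}.$$
For $\theta\ge6$, this implies $t<0.77$ and $\theta t<6.18$. In particular $n_2>1/7$ at $\theta=6$, so our $\theta$ exceeds $6$. Therefore
$$t^2/n_2=t^2\theta+t^3<0.77\cdot6.18+0.77^3<16/3,$$
and so $t<2r$. By (17) and (18),
$$\gamma=\frac{1-t(1-r)}{1-t(r-n_2)}\ge1-2r(1-r)\ge\frac{1-r}{1+r},$$
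where we used that the denominator lies in $(0,1]$.

Finally, $\sqrt\theta\,W_\theta$ is a standard half-normal variable conditioned on $[0,\sqrt\theta]$. Its mean is nondecreasing in $\theta$. ∎

We now compare $T$ with $W_\lambda$, where $\lambda$ is the normalized multiplier from Subsection B.

**Lemma 5.** *If $0\le a\le1+\Gamma(\lambda)$, then*
$$a\,m_1-m_2\le\epsilon\,\mathbb E[aW_\lambda-W_\lambda^2]+(1-a)D. \tag{19}$$

*Proof.* Put $B:=\mathbb E[aW_\lambda-W_\lambda^2]$, and let $G$ solve the Stein equation
$$G'(x)-\lambda x^{k-1}G(x)=ax-x^2-B,\qquad G(0)=0.$$
The choice of $B$ gives $G(1)=0$. For $g=G'$, we have $g(0)=-B$ and
$$g(1)=a-1-B=(a-1)(1-\mathbb E W_\lambda)-\Gamma(\lambda)\le0.$$
Inequality (19) is (15) for this $g$, so it suffices to show that $g$ is concave.

If $\lambda=0$, then $g''=-2$. Let $\lambda>0$. For both values of $k$, we have $g'(1)=\lambda g(1)+a-2<0$.

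For $k=1$, we have $g''=\lambda g'-2$ and $g'''=\lambda g''$. Thus $g''$ has constant sign, and $g''(1)<0$.

For $k=2$, we have
$$g''=\lambda xg'+2\lambda g-2,\qquad g''''=\lambda xg'''+4\lambda g''.$$
The first equation gives $g''(1)<0$. It also gives $g''(0)=-2\lambda B-2\le2\lambda\,\mathbb E W_\lambda^2-2\le0$, by (17). The second equation rules out a positive interior maximum of $g''$. ∎

### D. Reduction to a Contact Point

For $A\le A_0$, Theorem 3 gives $m_2=m_1>\beta_k(m_1)$. The moments are continuous in $A$. So if Theorem 2 fails, there are $A>0$ and $\theta\ge0$ with
$$m_1=n_1,\qquad m_2=n_2. \tag{20}$$
We assume (20) and derive a contradiction. The quantities $r,\chi,\sigma,b,\gamma$ refer to this $\theta$, and $b>0$ by Lemma 4.

We first check that $\delta>0$. For $k=1$ this is clear, since $\delta=1-\mu$. For $k=2$, put $\xi:=\lambda m_2$, so that $\xi\le\epsilon$ by (16). Since $\chi\le\pi/2$, we have $\operatorname{Var}X\le0.364A^2m_2$. By (9),
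$$\ell=\frac{\rho\,\xi}{A^2m_2}\le0.364\,(1-\mu)\,\frac\xi\epsilon. \tag{21}$$
Hence $1-\rho\le1.5\,\ell\le0.546(1-\mu)$, and
$$\delta\ge\rho-\mu\ge0.454\,(1-\mu)>0. \tag{22}$$

For either $k$, Lemma 5 with $a=1$ gives
$$\Gamma(\theta)\le\epsilon\,\Gamma(\lambda)\le\tfrac3{16}\,\epsilon. \tag{23}$$
If $\sigma>1$, then Lemma 4(a) with $\theta'=0$ gives
$$b\ge\tfrac16+\tfrac12(\sigma-1),\qquad\Gamma(\theta)=b-(\sigma-1)n_1\ge\tfrac16. \tag{24}$$
In that case $\sigma-1\le1/15<\Gamma(\theta)\le\Gamma(\lambda)$. So $a=\sigma$ is always admissible in Lemma 5. Together with Lemma 4(a), it gives
$$b\,\delta\le(1-\sigma)D. \tag{25}$$
In particular, $\sigma\ne1$.

Next, put $v:=w/m_2$. Cauchy–Schwarz on the event $\{0<T<1\}$ and Lemma 3 give $(m_1-w)^2\le\epsilon(m_2-w)$. After division by $m_1^2$,
$$1-2vr\le(1-vr)^2\le\epsilon\chi(1-v), \tag{26}$$
and in particular $v<1$. Also, (23) implies
$$r(1-r)\le\tfrac3{16}\,\epsilon\chi. \tag{27}$$
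Using (26) when $r\le1/2$, and (27) when $1/2<r\le2/3$, we obtain
$$\epsilon\chi\ge1. \tag{28}$$

### E. Distinction of the Three Cases

**Case 1: $k=1$.** Here $\epsilon=\mu$, and $\delta\le1/2$ by (28). Put $z:=D/m_1$. Since $\sigma<1$, inequalities (25) and (13) give
$$0<z\le\frac{0.36\,\delta^2}{(1-\delta)^2}<\frac12. \tag{29}$$
Dividing (25) by $m_1$ gives $\gamma r\delta\le(1-r-\gamma r)z$. Since $\gamma\ge1/4$,
$$r\le\frac{4z}{\delta+5z}. \tag{30}$$

Now apply (15) to $g(t)=t(1-t)$, and eliminate $\eta$ with the second identity in (16). The result is
$$3(m_1-m_2)\le m_1+D+\lambda(m_2-m_3).$$
By Cauchy–Schwarz, $m_3\ge rm_2$. Therefore
$$3(1-r)\le1+z+\lambda r(1-r).$$
The two identities in (16) give $\lambda r(1-r)=\epsilon\chi-2r(1+z)$. Since $\chi\le2$, we get
$$2\delta\le z+r(1-2z).$$
Inserting (30) yields $2\delta^2+9z\delta+3z^2\le4z$. Hence $2\delta^2\le z(4-9\delta)$. By (29), $2(1-\delta)^2\le0.36(4-9\delta)$, that is,
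$$2\delta^2-0.76\,\delta+0.56\le0.$$
This quadratic has no real root, a contradiction.

**Case 2: $k=2$ and $\sigma>1$.** By (24), (25) and $\sigma-1\le1/15$,
$$-D\ge\frac{b\,\delta}{\sigma-1}\ge3\delta. \tag{31}$$
By (23) and (24), $\delta\le1/9$. Then (22) gives $1-\mu\le2.21\,\delta<1/4$.

Apply (13) to the reflected input $A-X$, which has the same $\mu$ and the same jump variable $\tau$. This gives
$$\mathbb E[(1-T)\tau]-(1-m_1)\le0.36\Big(\frac{1-\mu}\mu\Big)^2\le0.16\,(1-\mu).$$
Since $\rho\le1$ and $\mathbb E\tau=\mu$,
$$-D\le m_1-\mathbb E[T\tau]\le1.16\,(1-\mu)\le2.57\,\delta.$$
This contradicts (31).

**Case 3: $k=2$ and $\sigma<1$.** By (25) and $\gamma\ge1-\sigma$,
$$D\ge m_2\delta. \tag{32}$$
By (23) and Lemma 4(a),
$$b+(1-\sigma)m_1=\Gamma(\theta)\le\epsilon\,\Gamma(\lambda)\le\epsilon\big(b+(1-\sigma)\mathbb E W_\lambda\big).$$
Thus $m_1\le\epsilon\,\mathbb E W_\lambda$, and so $\lambda<\theta$. Lemma 4(d) and (17) now give
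$$\xi=\chi\lambda m_1^2\le\epsilon^2\chi\lambda(\mathbb E W_\lambda)^2\le\epsilon^2\chi\theta n_1^2=\epsilon^2\theta n_2\le\epsilon^2.$$
Consequently,
$$\eta=\epsilon-\xi\ge\epsilon\delta>0, \tag{33}$$
and so $w>0$.

We next bound $\ell$. By (21) and (22), $\ell\le0.364$ and $\ell\le\delta$. Since $\xi\le\epsilon^2$, (21) also gives
$$\ell\rho\le0.364\,\mu(1-\mu)\le0.091.$$
The function $\ell(1-\ell)(1-\ell/2)$ is increasing on $[0,0.364]$ and exceeds $0.092$ at $\ell=0.11$. Hence $\ell<0.11$, and
$$\rho>0.84,\qquad\rho(1+2\ell)=1+\ell\big(\tfrac12-\tfrac52\ell+\ell^2\big)\ge1+0.237\,\ell. \tag{34}$$

We now use (12). Since $d\ge0$ on $\{X>0\}$, Jensen's inequality gives $\mathbb E[Xs_-^2]\ge\mathbb E[Xd^2]$. We have $d(x)=\ell x$ at interior mass points, and $d(A)=\rho(\xi+\eta/v)/(Am_2)$ by the definition of $\eta$. Using (11) and (33),
$$\mathbb E[Xd^2]=2\ell\,\mathbb E[X\tau]+\rho\eta\,d(A)\ge2\ell\,\mathbb E[X\tau]+\frac{\rho^2\epsilon^2\delta R}{Am_2},$$
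where
$$R:=1+\delta\Big(\frac1v-1\Big)\ge1.$$
Substitute this and $\mathbb E[X\tau]=\rho A(m_1+D)$ into (12). With (32) and (34), we obtain
$$0.237\,\ell Am_1+Am_2\delta+\frac{\rho^2\epsilon^2\delta R}{Am_2}\le1.2\Big(1-\mu-\frac{\mu^2}{A^2m_2}\Big). \tag{35}$$

The terms of (35) are estimated as follows.

- By (9), $(\pi/2-1)(Am_1)^2\ge\operatorname{Var}X\ge4\mu^2$. So $Am_1\ge2.64\,\mu\ge2.2\,\epsilon$, and the first term is at least $0.5\,\ell\epsilon$.
- By the arithmetic–geometric mean inequality, the next two terms sum to at least $2\rho\epsilon\delta\sqrt R\ge1.68\,\epsilon\delta\sqrt R$.
- On the right-hand side, $1-\mu=\delta+\epsilon(1-\rho)\le\delta+1.5\,\ell\epsilon$. Since $\xi\le\epsilon^2$, we also have $\mu^2/(A^2m_2)\ge\rho\ell\ge0.84\,\ell$.

Therefore $1.68\,\epsilon\delta\sqrt R\le1.2\,\delta+\ell(1.3\,\epsilon-1)$. Since $\ell\le\delta$,
$$1.68\,\epsilon\sqrt R\le1.2+\max\{1.3\,\epsilon-1,\,0\}.$$
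If $1.3\,\epsilon\ge1$, this gives $0.38\,\epsilon\le0.2$, which is impossible. Hence
$$\epsilon\sqrt R\le5/7. \tag{36}$$

It follows that $\delta\ge2/7$ and $\epsilon\chi\le5\pi/14<9/8$. By (27), $r(1-r)<2/9$. Since $r\le2/3$, this forces $r<1/3$. Then (26) gives $1-\frac23v\le\frac98(1-v)$, so $v\le3/11$ and $R\ge37/21$. Finally, $\epsilon\ge2/\pi$ by (28). Hence
$$\epsilon^2R\ge\frac4{\pi^2}\cdot\frac{37}{21}>0.7>\frac{25}{49},$$
which contradicts (36).

All three cases are impossible, so (20) never holds. This proves Theorem 2. ∎
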